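\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\ud}{u^\dagger}
\newcommand{\uh}{\widehat{u}}
\newcommand{\vd}{v^\delta}
\newcommand{\T}{T_\alpha^\delta}
\newcommand{\ek}{e^{(k)}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sparse variational regularization in the scale of sequence spaces: optimal rates and sparsity without global minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov regularization with penalty $\|\cdot\|_p^p$ or $\|\cdot\|_0$ for linear operators from $\ell_r$ into a Banach space $V$ that obey a two-sided estimate in $\ell_a$, $a>r$. For solutions in $\ell_q$, Plato and Hofmann proved a convergence rate for global minimizers when $p\le q$. We show that global minimization of the nonconvex functional is unnecessary. If the norm of $V$ is smooth of order $a$, as in $L^a$, and the misfit has exponent $a$, then for $0\le p\le1$ \emph{every} approximate coordinatewise minimizer attains this rate, with a number of nonzero entries of the least possible order. For $p<1$, no lower order of smoothness suffices. For global minimizers and arbitrary $V$ we obtain the same sparsity bound, and we extend the rate to the range $p\le1+q(1-1/a)$, which is sharp. Finally, a discrepancy principle gives convergence for every solution in $\ell_r$, and lets coordinate descent reach the optimal rate with an optimal order of updates.
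\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with sparse regularization of linear ill-posed problems in real sequence spaces. We first fix some notation. For a sequence $u=(u_k)_{k\ge1}$ put
\[
\R_s(u)=\sum_{u_k\ne0}|u_k|^s\quad(s\in\mathbb R),\qquad
\R_{s,\infty}(u)=\sup_{t>0}t^s\,\#\{k\mid|u_k|\ge t\}\quad(s\ge0).
\]
Thus $\R_s(u)=\|u\|_s^s$ for $s>0$, and $\R_0(u)=\|u\|_0$ counts the nonzero entries. Accordingly, $|u_k|^0$ means $0$ if $u_k=0$. For $s\ge0$, the two functionals are finite on $\ell_s$ and on the larger weak space $\ell_{s,\infty}$, respectively. We write $\ek$ for the unit sequences, $u_K$ for the restriction of $u$ to an index set $K$, and $a'=a/(a-1)$ for $a>1$. H\"older's inequality gives
\begin{equation}\label{eq:hoelder}
\R_s(u)\le\|u\|_0^{1-s/a}\|u\|_a^s\qquad(0\le s<a,\ u\in\ell_0).
\end{equation}
Applying the subadditivity of $|\cdot|^s$ on the support of $w$, we deduce
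\begin{equation}\label{eq:pen}
\R_s(w)-\R_s(u)\le\|w\|_0^{1-s/a}\|u-w\|_a^s\qquad(0\le s\le1,\ w\in\ell_0,\ u\in\ell_s).
\end{equation}

Throughout, four indices
\begin{equation}\label{eq:par}
0\le q\le r,\qquad1\le r<a<\infty,\qquad0\le p<a
\end{equation}
are fixed. They have the same roles as in the work of Plato and Hofmann \cite{PH}, but $p\le q$ is not required:
\begin{itemize}
\item $\R_p$ is the penalty,
\item $\ell_q$ describes the summability of the solution $\ud$,
\item $\ell_r$ is the space in which errors are measured,
\item $\ell_a$ is the space in which the operator is stable.
\end{itemize}
Let $V$ be a real Banach space, and let the linear operator $A:\ell_r\to V$ satisfy
\begin{equation}\label{eq:two}
d_1\|u\|_a\le\|Au\|_V\le d_2\|u\|_a
\end{equation}
with $0<d_1\le d_2<\infty$. Its continuous extension to $\ell_a$ is also called $A$. We wish to recover $\ud\in\ell_r$ from data $\vd\in V$ with
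\begin{equation}\label{eq:noise}
\|\vd-A\ud\|_V\le\delta,\qquad\delta>0.
\end{equation}
For $\sigma>0$ and $\alpha>0$, the Tikhonov functional is
\begin{equation}\label{eq:tik}
\T(u)=\rho(u)^\sigma+\alpha\R_p(u)\quad(u\in\ell_p),\qquad\rho(u):=\|Au-\vd\|_V.
\end{equation}
The lower bound in \eqref{eq:two} will be used in the form
\begin{equation}\label{eq:stab}
d_1\|u-w\|_a\le\rho(u)+\rho(w)\qquad(u,w\in\ell_a).
\end{equation}
For $p<1$ the functional is not convex, and descent methods need not find a global minimizer. Coordinate descent produces elements of the following kind; cf.~\cite{BE,HM} for the notion in finite dimensions.

\begin{definition}\label{def:cw}
An element $u\in\ell_p$ is a \emph{coordinatewise minimizer} of $\T$ \emph{with tolerance} $\varepsilon\ge0$ if, for all $k\ge1$ and $t\in\mathbb R$,
\begin{align}
\T(u+t\ek)&\ge\T(u)-\varepsilon,\label{eq:cw1}\\
\T(u-u_k\ek)&\ge\T(u).\label{eq:cw2}
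\end{align}
\end{definition}

The main theorem of \cite{PH} concerns global minimizers $u$, the range $p\le q$, and solutions $\ud\in\ell_q$. It states that the choice $\alpha=\delta^{\sigma+\gamma_2}$ gives $\|u-\ud\|_r=\mathcal O(\delta^{\gamma_1})$ and $\R_p(u)=\mathcal O(\delta^{-\gamma_2})$, where
\begin{equation}\label{eq:gamma}
\gamma_1=\frac ar\cdot\frac{r-q}{a-q},\qquad\gamma_2=\frac{(q-p)a}{a-q}.
\end{equation}
Sparsity for $0<p\le1$, optimality, a posteriori parameter choices and solutions without extra summability are listed there as further topics. We treat all four. Our main point, however, is that the theorem holds for all coordinatewise minimizers, without any restriction on $d_2/d_1$, once $V$ has a certain order of smoothness. We determine this order exactly.

The closest other rate results also concern global minimizers. Miller and Hohage \cite[Theorem~2.4]{MH22} cover $0<p<q$ and $\sigma=2$, including weak spaces, nonlinear operators and the discrepancy principle. For $a=\sigma=2$, they treat $p=1$ in \cite{MH21}, and Miller \cite[Corollary~2.4, Remark~2.5]{Mi} treats $1<p<2$ and $2p-2\le q<p$ in Hilbert data spaces. The latter is the case $a=2$ of our bound on $p$. For sparse solutions and qualitative sparsity of minimizers see \cite{Gr,GHS,Lo}. Bounds on the support of $\ell_1$-penalized minimizers under restricted isometry conditions are given in \cite{Fo}.

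Less is known about nonglobal solutions. Obmann and Haltmeier \cite{OH} prove Bregman rates for critical points under a source condition and a restriction on the nonconvexity. In statistics there are guarantees for stationary points with weakly convex penalties \cite{LW}, a class that excludes $\R_p$ for $p<1$, for local solutions that are assumed to be sparse \cite{ZZ}, and for particular pathwise algorithms \cite{ZLZ}. We know of no earlier result that identifies the geometry of $V$ needed for all coordinatewise minimizers to be order optimal.

\subsection{Outline}
Section~\ref{sec:smooth} introduces the smoothness condition on $V$, and Section~\ref{sec:well} settles existence. Section~\ref{sec:apriori} contains the main theorem, its proof, and two counterexamples showing its sharpness. The discrepancy principle is analyzed in Section~\ref{sec:apost}, and Section~\ref{sec:concl} concludes.

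Positive constants $C,c$ may change from line to line. They depend only on the exponents, on $d_1,d_2$, and on those of the quantities $L,M,b,\tau,\eta$ below that occur in the respective statement.

\section{Smoothness of the data space and a diagonal estimate}\label{sec:smooth}

\subsection{General notions}

\begin{definition}
Let $\nu>1$, and let $m$ be the largest integer less than $\nu$. The space $V$ is \emph{smooth of order $\nu$} if there is a constant $L$ such that every $y\in V$ admits $j$-linear forms $P_j=P_j(y)$ on $V$, $1\le j\le m$, with $\|P_j\|\le L\|y\|_V^{\nu-j}$ and
\[
\Big|\,\|y+z\|_V^\nu-\|y\|_V^\nu-\sum_{j=1}^mP_j(z,\dots,z)\Big|\le L\|z\|_V^\nu\qquad(z\in V).
\]
\end{definition}

Hilbert spaces are smooth of order $2$. The property passes to closed subspaces, and to sums $V_1\oplus_\nu V_2$ normed by $(\|y_1\|^\nu+\|y_2\|^\nu)^{1/\nu}$. The next facts are classical, cf.~\cite{BF}.

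\begin{lemma}\label{lem:ex}
Every space $L^a$, in particular $\ell_a$, is smooth of each order $\nu\in(1,a]$.
\end{lemma}
\begin{proof}
Let $\nu=a$. The $m$-th derivative of $t\mapsto|t|^a$ is H\"older continuous on $\mathbb R$ with exponent $a-m$. Integrating the scalar Taylor formula gives the expansion, and H\"older's inequality bounds the forms.

Let $\nu<a$. The case $y=0$ is trivial, so by homogeneity we may assume $\|y\|=1$. For $\|z\|\le1/2$, insert the expansion of $\|y+z\|^a$ into the Taylor formula of degree $m$ for $t^{\nu/a}$ at $t=1$, and discard the terms of degree greater than $m$ in $z$. The error is at most $C\|z\|^{\min\{m+1,a\}}\le C\|z\|^\nu$. For $\|z\|>1/2$, every term of the resulting expansion is bounded by $C\|z\|^\nu$.
\end{proof}

\subsection{Consequences for changes of single entries}\label{sec:single}
Let $V$ be smooth of order $a$. Fix $u\in\ell_a$, and put $y=Au-\vd$, $\rho=\rho(u)$ and
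\[
g_k=P_1(y)(A\ek),\qquad D_k(t)=\rho(u+t\ek)^a-\rho^a-tg_k,\qquad\kappa=\min\{a,2\}.
\]
Then $g$ is the gradient at $u$ of the convex function $\rho(\cdot)^a$ on $\ell_a$, and $\|g\|_{a'}\le Ld_2\rho^{a-1}$. Each $D_k$ is convex and nonnegative with $D_k(0)=0$. Hence $D_k(\pm t)/t$ is nondecreasing in $t>0$.

\begin{lemma}\label{lem:diag}
\begin{itemize}
\item[(a)] For $h\in\ell_0$ we have $\sum_kD_k(h_k)\le C\|h\|_a^\kappa(\rho+\|h\|_a)^{a-\kappa}$.
\item[(b)] Let $K$ be finite, $t>0$ and $x:=t(\#K)^{1/a}\le\rho$. If there are signs $\theta_k=\pm1$ with
\begin{equation}\label{eq:test}
t|g_k|\le D_k(\theta_kt)+2t^a\qquad(k\in K),
\end{equation}
then $\|g_K\|_{a'}\le Cx^{\kappa-1}\rho^{a-\kappa}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) With $z_k=h_kA\ek$ we have
\[
\sum_kD_k(h_k)\le\sum_{j=2}^m\sum_kP_j(z_k,\dots,z_k)+Ld_2^a\|h\|_a^a.
\]
Fix $2\le j\le m$. Let $\epsilon_{ik}$ ($1\le i<j$, $k\ge1$) be independent symmetric random signs, and put $\epsilon_{jk}=\prod_{i<j}\epsilon_{ik}$ and $Z_i=\sum_k\epsilon_{ik}z_k$. The mean of $\epsilon_{1k_1}\cdots\epsilon_{jk_j}$ is $1$ if $k_1=\dots=k_j$, and $0$ otherwise. Since $\|Z_i\|_V\le d_2\|h\|_a$, we get
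\[
\sum_kP_j(z_k,\dots,z_k)=\mathbb E\,P_j(Z_1,\dots,Z_j)\le L\rho^{a-j}(d_2\|h\|_a)^j.
\]
This proves (a).

(b) Let $K\ne\emptyset$. Choose $h\ge0$ supported in $K$ with $\|h\|_a=x$ and $\sum_k|g_k|h_k=x\|g_K\|_{a'}$. By monotonicity, $h_kD_k(\theta_kt)/t\le D_k(\theta_k(t+h_k))$. Moreover $t^{a-1}\sum_kh_k\le x^a$, and $(t+h_k)_{k\in K}$ has $\ell_a$-norm at most $2x$. So \eqref{eq:test} and (a) give
\[
x\|g_K\|_{a'}\le\sum_{k\in K}D_k(\theta_k(t+h_k))+2x^a\le Cx^\kappa\rho^{a-\kappa}.\qedhere
\]
\end{proof}

Averaging over signs is a known way to bound the diagonal of a multilinear form, cf.~\cite{AG,Za}. Relating $g_k$ to the gain from one coordinate is standard for greedy algorithms, where it is usually done through the modulus of smoothness \cite{DGHKT}. For $a>2$ that route would put $\|h\|_2$ in place of $\|h\|_a$ in (a), which is too weak for our purpose.

\section{Well-posedness}\label{sec:well}
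By \emph{coordinate descent with tolerance $\varepsilon$} we mean the following procedure. As long as \eqref{eq:cw1} or \eqref{eq:cw2} fails, replace $u$ by an element $u+t\ek$ or $u-u_k\ek$ for which it fails. Each replacement is called an \emph{update}. The updates may be selected by any rule.

\begin{proposition}\label{prop:well}
The functional $\T$ has a global minimizer. For $\varepsilon>0$, coordinate descent started at $w\in\ell_0$ stops at a coordinatewise minimizer $u\in\ell_0$ with tolerance $\varepsilon$, after at most $\|w\|_0+2(\T(w)-\T(u))/\varepsilon$ updates.
\end{proposition}
\begin{proof}
By \eqref{eq:stab}, a minimizing sequence is bounded in $\ell_a$. A subsequence therefore converges weakly, and hence entrywise. Its limit is a minimizer, by the weak lower semicontinuity of $\rho$ and Fatou's lemma for $\R_p$.

Every update lowers the nonnegative functional $\T$. At any moment, the number $N$ of updates that have lowered it by more than $\varepsilon$ is at most the total decrease divided by $\varepsilon$. Each of these adds at most one index to the support. Every other update removes an index, so there are at most $\|w\|_0+N$ of those.
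\end{proof}

\section{A priori parameter choice}\label{sec:apriori}
In addition to \eqref{eq:gamma}, we need the exponents
\[
\gamma_0=\frac{qa}{a-q},\qquad p_*=\frac{(p-\mu)a}{a-\mu}\quad\text{with }\mu=\min\{1,\sigma\}.
\]
Note that $p_*<p$. We call $s\in[0,q]$ \emph{admissible} if $s>p_*$, or if $s=p_*$ and $\sigma\ge1$. We keep the parameter choice of \cite{PH} and associate a threshold with it:
\[
\alpha_\delta=\delta^{\sigma+\gamma_2},\qquad\beta_\delta=\delta^{a/(a-q)}.
\]
Our main result reads as follows.

\begin{theorem}\label{th:main}
Assume \eqref{eq:par}--\eqref{eq:noise}, $\R_q(\ud)\le M$, and
\begin{equation}\label{eq:range}
p\le1+q\Big(1-\frac1a\Big),\qquad\sigma+\gamma_2>0.
\end{equation}
Let one of the following two conditions hold.
\begin{itemize}
\item[\rm(G)] The space $V$ is arbitrary, and $u$ is a global minimizer of $T_{\alpha_\delta}^\delta$.
\item[\rm(C)] The space $V$ is smooth of order $a$, $\sigma=a$, $p\le1$, and $u$ is a coordinatewise minimizer of $T_{\alpha_\delta}^\delta$ with tolerance $\eta_0\beta_\delta^a$. Here $\eta_0>0$ is a constant depending only on $a,p,d_1,d_2,L$.
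\end{itemize}
Then, for every admissible $s$,
\begin{equation}\label{eq:main}
\|u-\ud\|_r\le C\delta^{\gamma_1},\qquad\R_s(u)\le C\delta^{-(q-s)a/(a-q)}.
\end{equation}
In particular, if $p\le1\le\sigma$ or $p<\sigma<1$, then
\begin{equation}\label{eq:sparse}
\|u\|_0\le C\delta^{-\gamma_0}.
\end{equation}
If $0<q<r$ and the first inequality in \eqref{eq:range} is strict, these statements hold for admissible $s<q$ under the weaker assumption $\R_{q,\infty}(\ud)\le M$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. Some comments and an example come first.

\begin{remark}\label{rem:main}\
\begin{enumerate}
\item For $p\le q$, condition \eqref{eq:range} holds and $s=p$ is admissible. Case (G) then contains the main theorem of \cite{PH}. In case (C), condition \eqref{eq:range} holds for every $q$. Its second inequality only says that $\alpha_\delta\to0$ as $\delta\to0$. The bound \eqref{eq:sparse} is obtained in \cite{PH} for $p=0$.
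\item For $0<q<r$, neither $\gamma_1$ nor $\gamma_0$ can be improved by any method on the unit ball of $\ell_q$. Indeed, let $x^n=n^{-1/q}\sum_{k\le n}\ek$. Both $x^n$ and $-x^n$ fit the data $\vd=0$ with $\delta=d_2n^{1/a-1/q}$, and $\|x^n\|_r=c\delta^{\gamma_1}$. Moreover, $\|u\|_0\le n/2$ implies $\|u-x^n\|_r\ge\frac12n^{1/r-1/q}$. Taking for $n$ a small multiple of $\delta^{-\gamma_0}$, we see that accuracy $C\delta^{\gamma_1}$ requires $c\delta^{-\gamma_0}$ nonzero entries.
\item In (C), local minimizers in the norm topology would not do. For $p<1$, the zero sequence is always one of them, because $\R_p(h)\ge\|h\|_a^p$ for $h\ne0$.
\end{enumerate}
\end{remark}

\begin{example}
Index the sequences by $\mathbb Z$, and let $A$ be the convolution with a summable kernel whose Fourier series has no zero. By Wiener's lemma, \eqref{eq:two} holds with $V=\ell_a$. Take $r=2$, $a=\sigma=4$ and $q=4/3$. Then \cite{PH} gives the rate $\delta^{1/2}$ for global minimizers and $p\le4/3$, and Theorem~\ref{th:main} gives it for $p\le2$. For $p\le1$ it holds for every coordinatewise minimizer as in (C), and each of these has $\mathcal O(\delta^{-2})$ nonzero entries.
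\end{example}

\subsection{Hard thresholding}
Following \cite{MH21,PH}, we compare with the sequence $H_\beta(\ud)$ that results from setting all entries with $|\ud_k|<\beta$ to zero. If $\R_q(\ud)\le M$ and $0\le s\le q\le\bar s$, then termwise comparison gives
\begin{equation}\label{eq:thr}
\R_s(H_\beta(\ud))\le C\beta^{s-q},\qquad\R_{\bar s}(\ud-H_\beta(\ud))\le C\beta^{\bar s-q}\qquad(\beta>0).
\end{equation}
If only $\R_{q,\infty}(\ud)\le M$, then \eqref{eq:thr} remains true for $0\le s<q<\bar s$. To see this, sum over the sets $\{k\mid2^j\beta\le|\ud_k|<2^{j+1}\beta\}$, $j\in\mathbb Z$, each of which has at most $M(2^j\beta)^{-q}$ elements. In both cases,
\begin{equation}\label{eq:aux}
\|H_\beta(\ud)\|_0\le C\beta^{-q},\qquad\rho(H_\beta(\ud))\le\delta+C\beta^{1-q/a}.
\end{equation}

\subsection{The basic steps}
A minimizer is more summable than the penalty demands. For Hilbert spaces this was observed in \cite[Lemma~2.1]{Lo} and used for rates in \cite{Mi}. We need the following version.

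\begin{lemma}\label{lem:gain}
Let $p>0$ and $\sigma\ge1$. Every global minimizer $u$ of $\T$ satisfies
\[
\R_{(p-1)a'}(u)\le C\big(\rho(u)^{\sigma-1}/\alpha\big)^{a'},
\]
where $\rho(u)^0=1$.
\end{lemma}
\begin{proof}
Let $h\in\ell_0$ vanish outside the support of $u$. For $t>0$, minimality gives
\[
\alpha(\R_p(u)-\R_p(u-th))\le(\rho(u)+td_2\|h\|_a)^\sigma-\rho(u)^\sigma.
\]
Dividing by $t$ and letting $t\to0$, we obtain $\alpha p\sum_k|u_k|^{p-1}\sgn(u_k)h_k\le\sigma d_2\rho(u)^{\sigma-1}\|h\|_a$. The claim follows by duality.
\end{proof}

The next proposition is the core of the paper. It compares a coordinatewise minimizer with an arbitrary sparse element, and makes no assumption on $\ud$.

\begin{proposition}\label{prop:key}
Let $\sigma=a$, $0\le p\le1$, $b>1$, and $\alpha=\beta^{a-p}$ with $\beta>0$. If $V$ is smooth of order $a$, there is $\eta_0(b)\in(0,1]$, depending only on $b,a,p,d_1,d_2,L$, such that every coordinatewise minimizer $u$ of $\T$ with tolerance $\eta_0(b)\beta^a$ satisfies, for all $w\in\ell_0$,
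\begin{align}
\|u\|_0&\le\|w\|_0+C\beta^{-a}(\rho(u)+\rho(w))^a,\label{eq:supp}\\
\rho(u)&\le\max\big\{b\rho(w),\,C\beta\|w\|_0^{1/a}\big\}.\label{eq:res}
\end{align}
Global minimizers satisfy both estimates in every Banach space $V$.
\end{proposition}
\begin{proof}
Let $S$ be the support of $w$, and put $n=\#S$ and $\rho=\rho(u)$. Steps 1 and 2 treat coordinatewise minimizers, with the notation of Section~\ref{sec:single}.

\emph{Step 1: the support.} Let $t=c_1\beta$, with $c_1>0$ to be chosen. Let $K$ be any finite set of indices with $0<|u_k|\le t$, and put $x=t(\#K)^{1/a}$. For $k\in K$, the function
\[
f_k(z)=\rho(u-z\sgn(u_k)\ek)^a-\rho^a
\]
is convex with $f_k(0)=0$, and \eqref{eq:cw2} says that $f_k(|u_k|)\ge\alpha|u_k|^p$. Therefore $f_k(t)\ge\alpha t|u_k|^{p-1}\ge\alpha t^p=c_1^{p-a}t^a$. Summing over $K$ and using Lemma~\ref{lem:diag}(a), we find
\[
c_1^{p-a}x^a\le\|g\|_{a'}x+Cx^\kappa(\rho+x)^{a-\kappa}\le C_0\,x\max\{\rho,x\}^{a-1},
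\]
where $C_0$ does not depend on $c_1$. Fix $c_1$ with $c_1^{p-a}>C_0$. Then $x\le\rho$, so at most $(\rho/t)^a$ indices satisfy $0<|u_k|\le t$. Outside $S$, at most $\|u-w\|_a^a/t^a$ indices satisfy $|u_k|>t$. With \eqref{eq:stab} this proves \eqref{eq:supp}, with a constant that does not depend on the tolerance.

\emph{Step 2: the residual.} We may assume $\rho>b\rho(w)$ and $\xi:=\beta n^{1/a}/\rho\le1$, and we have to show $\xi\ge c$. By \eqref{eq:stab} and Step~1,
\[
\|u-w\|_a\le2\rho/d_1,\qquad\|u\|_0\le C_1(\rho/\beta)^a.
\]
Put $S'=\{k\notin S\mid g_ku_k>0\}$. By convexity,
\begin{equation}\label{eq:conv}
(1-b^{-a})\rho^a\le\rho^a-\rho(w)^a\le\sum_kg_k(u_k-w_k)\le\frac{2\rho}{d_1}\big(\|g_S\|_{a'}+\|g_{S'}\|_{a'}\big),
\end{equation}
because the terms with $k\notin S\cup S'$ are not positive. Choose signs with $\theta_kg_k=-|g_k|$, and write $\eta_0=\eta_0(b)$.

For $k\in S$, adding $\theta_k\beta\ek$ to $u$ increases $\alpha\R_p$ by at most $\alpha\beta^p=\beta^a$. So \eqref{eq:cw1} gives \eqref{eq:test} with $t=\beta$, and Lemma~\ref{lem:diag}(b) yields
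\[
\|g_S\|_{a'}\le C\xi^{\kappa-1}\rho^{a-1}.
\]

For $k\in S'$ we have $\theta_k=-\sgn u_k$. Take $t=\eta_0^{1/a}\beta$, so that the tolerance equals $t^a$. If $|u_k|\ge t$, adding $\theta_kt\ek$ does not increase the penalty, and \eqref{eq:cw1} gives \eqref{eq:test}. If $|u_k|<t$, then \eqref{eq:cw2} gives $|g_k|\le D_k(\theta_k|u_k|)/|u_k|\le D_k(\theta_kt)/t$, and \eqref{eq:test} holds again. Moreover $t(\#S')^{1/a}\le(C_1\eta_0)^{1/a}\rho$. For $\eta_0\le1/C_1$, Lemma~\ref{lem:diag}(b) thus yields
\[
\|g_{S'}\|_{a'}\le C\eta_0^{(\kappa-1)/a}\rho^{a-1}.
\]
Now \eqref{eq:conv} becomes $1-b^{-a}\le C\xi^{\kappa-1}+C\eta_0^{(\kappa-1)/a}$, with $C$ independent of $\eta_0$. Choose $\eta_0$ so small that the last term is at most $(1-b^{-a})/2$. Then $\xi\ge c$.

\emph{Step 3: global minimizers.} For $p=0$, \eqref{eq:supp} follows from $\T(u)\le\T(w)$. For $0<p\le1$, Lemma~\ref{lem:gain} gives
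\[
\#\{k\mid0<|u_k|\le\beta\}\le\beta^{(1-p)a'}\R_{(p-1)a'}(u)\le C(\rho/\beta)^a,
\]
and the larger entries are counted as in Step~1. Finally, let $\rho>b\rho(w)$ and $\xi=\beta n^{1/a}/\rho$. Minimality, \eqref{eq:pen} and \eqref{eq:stab} give
\[
(1-b^{-a})\rho^a\le\alpha(\R_p(w)-\R_p(u))\le C\xi^{a-p}\rho^a,
\]
so again $\xi\ge c$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
Let $\alpha=\alpha_\delta$, $\beta=\beta_\delta$, $\uh=H_\beta(\ud)$ and $h=u-\uh$. Then
\[
\delta=\beta^{1-q/a},\qquad\alpha=\delta^\sigma\beta^{q-p},\qquad\delta^{r\gamma_1}=\beta^{r-q},
\]
and $\rho(\uh)\le C\delta$ by \eqref{eq:aux}. Condition \eqref{eq:range} means $-\gamma_2\le1$ and $-\gamma_2<\sigma$. Since $q-p_*=(\mu+\gamma_2)(a-q)/(a-\mu)$, the exponent $q$ is admissible. Under the additional conditions stated for the weak space, some $s<q$ is admissible. Fix any admissible $s$, with $s<q$ in the weak case. We first show
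\begin{equation}\label{eq:goal}
\rho(u)\le C\delta,\qquad\sum_{0<|u_k|\le2\beta}|u_k|^s\le C\beta^{s-q}.
\end{equation}

\emph{Case (C).} Here $\alpha=\beta^{a-p}$. Take $\eta_0=\eta_0(2)$ and apply Proposition~\ref{prop:key} with $w=\uh$. By \eqref{eq:aux}, we get first $\rho(u)\le C\delta$ and then $\|u\|_0\le C\beta^{-q}$. This implies \eqref{eq:goal}.

\emph{Case (G), the residual.} Put $\vartheta=\max\{0,-\gamma_2\}$ and $s_1=(p-\vartheta)a/(a-\vartheta)$. Then $0\le\vartheta\le1$, $\vartheta<\sigma$ and $s_1=\min\{p,q\}$. In the weak case with $p\ge q$, increase $\vartheta$ slightly, so that $\vartheta<\mu$ and $0<s_1<q$. For $\uh_k\ne0$ we have
\[
|\uh_k|^p-|u_k|^p\le C|\uh_k|^p\min\{1,|h_k|/|\uh_k|\}\le C|\uh_k|^{p-\vartheta}|h_k|^\vartheta.
\]
H\"older's inequality and \eqref{eq:thr} give
\[
\R_p(\uh)-\R_p(u)\le C\R_{s_1}(\uh)^{1-\vartheta/a}\|h\|_a^\vartheta\le C\beta^{p-q}(\|h\|_a/\delta)^\vartheta.
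\]
From $\T(u)\le\T(\uh)$ and \eqref{eq:stab} we obtain $(\rho(u)/\delta)^\sigma\le C+C(1+\rho(u)/\delta)^\vartheta$. As $\vartheta<\sigma$, it follows that $\rho(u)\le C\delta$.

\emph{Case (G), the small entries.} If $p=0$, then $\|u\|_0\le\T(\uh)/\alpha\le C\beta^{-q}$, which suffices. If $p>0$ and $\sigma\ge1$, then $p_*=(p-1)a'$, and Lemma~\ref{lem:gain} gives
\[
\R_{p_*}(u)\le C(\beta^{p-q}/\delta)^{a'}=C\beta^{p_*-q}.
\]
This suffices because $s\ge p_*$. If $\sigma<1$, let $t_j=2^{-j}\beta$ for $j\ge0$, and let $m_j$ be the number of indices with $t_j<|u_k|\le2t_j$. Setting these entries to zero does not lower $\T$. By the subadditivity of $t\mapsto t^\sigma$,
\[
\alpha m_jt_j^p\le(2d_2t_jm_j^{1/a})^\sigma,\qquad\text{and hence}\qquad m_j\le C\beta^{-q}2^{jp_*}.
\]
Since now $s>p_*$, we get $\sum_jm_j(2t_j)^s\le C\beta^{s-q}$. Thus \eqref{eq:goal} holds in all cases.

\emph{Conclusion.} By \eqref{eq:goal} and \eqref{eq:stab}, $\|h\|_a^a\le C\beta^{a-q}$. If $|u_k|>2\beta$, then either $|\uh_k|\ge|u_k|/2$ or $|h_k|\ge|u_k|/2>\beta$. Hence
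\[
\sum_{|u_k|>2\beta}|u_k|^s\le2^s\big(\R_s(\uh)+\beta^{s-a}\|h\|_a^a\big)\le C\beta^{s-q}.
\]
Together with \eqref{eq:goal}, this is the second estimate in \eqref{eq:main}, and \eqref{eq:sparse} is its case $s=0$. It also shows $\R_s(h)\le C\beta^{s-q}$. Splitting the entries of $h$ at the level $\beta$, we arrive at
\[
\|h\|_r^r\le\beta^{r-s}\R_s(h)+\beta^{r-a}\|h\|_a^a\le C\beta^{r-q}.
\]
By \eqref{eq:thr}, $\|\uh-\ud\|_r^r$ obeys the same bound. This proves the first estimate in \eqref{eq:main}.\qed

\subsection{Sharpness}
The order of smoothness in (C) cannot be lowered, however $\alpha$ is chosen. In particular, for $a>2$ it is not enough that $V$ be smooth of order $2$.

\begin{proposition}\label{prop:sharp1}
Let $1<\nu<a=\sigma$, $0\le p<1$ and $0<q<r$. There are a space $V$ smooth of order $\nu$, an operator $A$ satisfying \eqref{eq:two}, a solution $\ud\in\ell_q$, and data with noise levels $\delta_l\to0$, with the following property. For all large $l$ and every $\alpha>0$, the functional $T_\alpha^{\delta_l}$ has a coordinatewise minimizer $u$ with tolerance $0$ such that $\|u-\ud\|_r\ge l\,\delta_l^{\gamma_1}$.
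\end{proposition}
\begin{proof}
The space $V=\ell_a\oplus_\nu\ell_a$ is smooth of order $\nu$ by Lemma~\ref{lem:ex}. Put $Au=(u,Bu)$ with $(Bu)_i=u_{3i-2}-u_{3i-1}$, so that \eqref{eq:two} holds with $d_1=1$ and $d_2=3$. For $l\ge1$, let $I_l$ consist of the indices $3i-2$ and $3i-1$ with $2^l\le i<2^{l+1}$. Let $\ud$ equal $x_l=(l^22^l)^{-1/q}$ on $I_l$ and vanish outside these sets. Then $\ud\in\ell_q$ and $B\ud=0$.

Put $\lambda=(1-p)/(\nu-p)\in(0,1)$, so that $\lambda\nu+(1-\lambda)p=1$. Choose $\zeta>0$ with
\[
\chi:=\lambda(a-\nu)/a-\zeta(1-\lambda)(a-p)>0.
\]
For fixed $l$, write $n=2^l$, $x=x_l$, $t=xn^{-\zeta}$ and $m=\lceil n^{1+\zeta r}\rceil$, and define
\[
f=\ud+t\sum_{i=1}^me^{(3i)},\qquad\vd=Af=(f,0),\qquad\delta=\delta_l=tm^{1/a}.
\]
We have $\T(u)\ge\widetilde T(u):=\|u-f\|_a^a+\alpha\R_p(u)$, with equality if $Bu=0$. The functional $\widetilde T$ is minimized entry by entry. It therefore has a minimizer $\tilde u$ with $B\tilde u=0$.

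Suppose first that $\alpha\le2^{-a}t^{a-p}$. We take $u=\tilde u$, which is a global minimizer of $\T$. For $i\le m$ we have $|u_{3i}-t|^a\le\alpha t^p\le(t/2)^a$. Hence $\|u-\ud\|_r\ge m^{1/r}t/2\ge xn^{1/r}/2$.

Now suppose that $\alpha>2^{-a}t^{a-p}$. Let $u$ vanish on $I_l$ and agree with $\tilde u$ elsewhere. Then $Bu=0$, $\|u-\ud\|_r\ge xn^{1/r}$, and $\rho:=\rho(u)\ge xn^{1/a}$. For $k\notin I_l$ and $z\in\mathbb R$,
\[
\T(u+z\ek)\ge\widetilde T(u+z\ek)\ge\widetilde T(u)=\T(u).
\]
For $k\in I_l$, the convexity of $\|\cdot\|_a^\nu$ gives $\rho(u+z\ek)^\nu\ge\rho^\nu-\nu\rho^{\nu-a}x^{a-1}|z|+|z|^\nu$. We use the convexity of the power $a/\nu$, and then $X+Y\ge X^\lambda Y^{1-\lambda}$, to obtain
\begin{align*}
\T(u+z\ek)-\T(u)&\ge\rho^{a-\nu}|z|^\nu+\alpha|z|^p-ax^{a-1}|z|\\
&\ge\big(\rho^{\lambda(a-\nu)}\alpha^{1-\lambda}-ax^{a-1}\big)|z|\ge(2^{-a}n^\chi-a)\,x^{a-1}|z|.
\end{align*}
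This is nonnegative for large $l$, so $u$ is a coordinatewise minimizer with tolerance $0$.

In both cases the error is at least $\frac12l^{-2/q}n^{1/r-1/q}$. On the other hand, $\delta\le2n^{1/a-1/q-\zeta(1-r/a)}$ and $(1/a-1/q)\gamma_1=1/r-1/q$. So the ratio of the error to $\delta^{\gamma_1}$ grows exponentially in $l$.
\end{proof}

The bound on $p$ in \eqref{eq:range} cannot be relaxed either, even for a solution with one nonzero entry.

\begin{proposition}\label{prop:sharp2}
Let $0\le q<r$, $1+q(1-1/a)<p<a$ and $\sigma>0$. Let $V=\ell_a$ and $\ud=e^{(1)}$. There are an operator $A$ satisfying \eqref{eq:two}, data $\vd$ satisfying \eqref{eq:noise}, and $\gamma<\gamma_1$, such that for all small $\delta$ and all $\alpha>0$, every global minimizer $u$ of $\T$ satisfies $\|u-\ud\|_r\ge c\delta^\gamma$.
\end{proposition}
\begin{proof}
By assumption, $\zeta:=(p-1)/(a-p)>q/(a-q)$. Since $0<\gamma_1=1-\frac q{a-q}(\frac ar-1)$, there is $\bar r\in(r,a)$ with $0<\gamma:=1-\zeta(\bar r/r-1)<\gamma_1$. Let $z_1=0$, and let $z_k$ be a positive multiple of $k^{-1/\bar r}$ for $k\ge2$, normalized by $\|z\|_a=1$. Put
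\[
Au=u+u_1z,\qquad\vd=e^{(1)}+(1+\delta)z.
\]
The inverse of $A$ on $\ell_a$ is $u\mapsto u-u_1z$, so \eqref{eq:two} holds.

Let $u$ be a minimizer. We may assume $u_1\ge1/2$. Put $\omega=1+\delta-u_1$ and $\psi_s(t)=|t|^{s-1}\sgn t$. There is $\lambda\ge0$ such that
\begin{align*}
\lambda\psi_p(u_k)&=\psi_a(\omega z_k-u_k)\qquad(k\ge2),\\
\lambda\psi_p(u_1)&=\psi_a(\omega-\delta)+\sum_{k\ge2}z_k\psi_a(\omega z_k-u_k).
\end{align*}
For $\rho(u)>0$ these are the first order conditions, and for $\rho(u)=0$ they hold with $\lambda=0$. By the first equation, $u_k$ lies between $0$ and $\omega z_k$. The second then gives
\[
0\le2^{1-p}\lambda\le\psi_a(\omega-\delta)+\max\{\omega,0\}^{a-1}.
\]
Hence $\omega\ge\delta/2$ and $\lambda\le2^p\omega^{a-1}$. If $k\ge2$ and $u_k<\omega z_k/2$, the first equation yields $(\omega z_k/2)^{a-p}<\lambda$, and thus $z_k<C_2\omega^\zeta$ with a constant $C_2$.

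There is a constant $\omega_0>0$ such that, for $\omega\le\omega_0$, at least $c\omega^{-\zeta\bar r}$ indices satisfy $z_k\ge C_2\omega^\zeta$. At each of them $u_k\ge c\omega^{1+\zeta}$. Therefore $\|u-\ud\|_r\ge c\omega^\gamma\ge c\delta^\gamma$. If instead $\omega>\omega_0$, then $|u_1-1|\ge\omega_0/2$ for $\delta\le\omega_0/2$.
\end{proof}

\section{A posteriori parameter choice}\label{sec:apost}
We now remove the need to know $q$, by means of a sequential discrepancy principle, cf.~\cite{AHM}. Let $\sigma=a$, $0\le p\le1$ and $\tau>1$, and put
\[
\beta_j=2^{-j}\|\vd\|_V,\qquad\alpha_j=\beta_j^{a-p},\qquad u^0=0.
\]
For $j\ge1$, let $u^j$ be a global minimizer of $T_{\alpha_j}^\delta$. If $V$ is smooth of order $a$, we allow any coordinatewise minimizer with tolerance $\eta\beta_j^a$ instead, where $0<\eta\le\eta_0(\sqrt\tau)$ is fixed. We stop at the first index $J\ge0$ with $\rho(u^J)\le\tau\delta$.

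Let $E_{m,s}=\inf\{\|\ud-w\|_s\mid\|w\|_0\le m\}$ be the error of best $m$-term approximation, and put
\[
n_\delta=\min\{n\ge0\mid E_{n,a}\le c_0\delta\},\qquad c_0=(\sqrt\tau-1)/d_2.
\]

\begin{theorem}\label{th:apost}
Assume \eqref{eq:par}--\eqref{eq:noise}.
\begin{itemize}
\item[(a)] For every $\ud\in\ell_r$, the index $J$ is finite, and with $C$ independent of $\ud$,
\[
\|u^J-\ud\|_r\le C\inf_{m\ge0}\big(E_{m,r}+m^{1/r-1/a}\delta\big),\qquad\|u^J\|_0\le Cn_\delta.
\]
In particular, $u^J\to\ud$ in $\ell_r$ as $\delta\to0$.
\item[(b)] If $\R_{q,\infty}(\ud)\le M$ with $0\le q<r$, then $\|u^J-\ud\|_r\le C\delta^{\gamma_1}$ and $\|u^J\|_0\le C\delta^{-\gamma_0}$.
\item[(c)] In (b), let $q>0$, let $V$ be smooth of order $a$, and let each $u^j$ be computed by coordinate descent with tolerance $\eta\beta_j^a$ started at $u^{j-1}$. Then the total number of updates is at most $C\delta^{-\gamma_0}$.
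\end{itemize}
\end{theorem}
\begin{proof}
Let $b=\sqrt\tau$. The estimates \eqref{eq:supp} and \eqref{eq:res} hold for $u^j$ and $\beta_j$ whenever $j\ge1$. If $J\ge1$, they hold trivially for $j=0$ as well, because $\rho(0)=\beta_0$.

(a) Let $n=n_\delta$, and let $w$ retain $n$ entries of $\ud$ of largest modulus. Then $\rho(w)\le b\delta$, and \eqref{eq:res} gives $\tau\delta<\rho(u^j)\le C\beta_jn^{1/a}$ for $j<J$. So $J$ is finite. If $J\ge1$, we get $\delta\le C\beta_Jn^{1/a}$, and \eqref{eq:supp} yields $\|u^J\|_0\le Cn$. For $J=0$ this bound is trivial. By \eqref{eq:hoelder} and \eqref{eq:stab}, applied to $u^J-w$,
\begin{equation}\label{eq:pre}
\|u^J-\ud\|_r\le E_{n,r}+Cn^{1/r-1/a}\delta.
\end{equation}
It remains to replace $n$ by an arbitrary $m$. For $m\ge n/2$ this is possible since $E_{n,r}\le E_{m,r}+m^{1/r-1/a}E_{n,a}$ and $E_{n,a}\le c_0\delta$. For $m<n/2$ we have $E_{n,r}\le E_{m,r}$, and the $n$-th largest modulus of an entry of $\ud$ is at most $(n/2)^{-1/r}E_{m,r}$. By the minimality of $n$,
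\[
(c_0\delta)^a<E_{n-1,a}^a\le\big((n/2)^{-1/r}E_{m,r}\big)^{a-r}E_{m,r}^r.
\]
Thus $n^{1/r-1/a}\delta\le CE_{m,r}$, and (a) follows from \eqref{eq:pre}.

(b) Let $\beta=c\beta_\delta$ and $m=\|H_\beta(\ud)\|_0\le C\beta^{-q}$. By \eqref{eq:thr}, $E_{m,s}\le C\beta^{1-q/s}$ for $s\in\{r,a\}$. For small $c$ this gives $n_\delta\le m$, and both claims follow from (a).

(c) Let $j<J$. Applying \eqref{eq:res} and \eqref{eq:aux} with $w=H_{\beta_j}(\ud)$, we get $\rho(u^j)\le b\delta+C\beta_j^{1-q/a}$. Since $b\delta<\rho(u^j)/b$, this estimate and \eqref{eq:supp} give
\begin{equation}\label{eq:path}
\tau\delta<\rho(u^j)\le C\beta_j^{1-q/a},\qquad\|u^j\|_0\le C\beta_j^{-q}.
\end{equation}
We also have $\rho(u^{j+1})\le C\beta_j^{1-q/a}$, by \eqref{eq:path} if $j+1<J$, and by $\rho(u^J)\le\tau\delta$ otherwise. So \eqref{eq:pen} and \eqref{eq:stab} yield
\[
T_{\alpha_{j+1}}^\delta(u^j)-T_{\alpha_{j+1}}^\delta(u^{j+1})\le\rho(u^j)^a+\beta_j^{a-p}\|u^j\|_0^{1-p/a}\|u^{j+1}-u^j\|_a^p\le C\beta_j^{a-q}.
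\]
By Proposition~\ref{prop:well}, passing from $u^j$ to $u^{j+1}$ takes at most $C\beta_j^{-q}$ updates. The sum over $j<J$ is geometric, and by \eqref{eq:path} it is at most $C\beta_{J-1}^{-q}\le C\delta^{-\gamma_0}$.
\end{proof}

\begin{remark}
Each update creates at most one nonzero entry. By Remark~\ref{rem:main}, the bound in (c) is therefore of optimal order. It counts the updates that are carried out, and does not include the work of finding them. Warm starts along a decreasing sequence of parameters are a well-known device, cf.~\cite{HM,ZLZ}.
\end{remark}

\section{Conclusions and outlook}\label{sec:concl}
The rate of Plato and Hofmann is optimal, but it holds under much weaker requirements than those of \cite{PH}. In data spaces that are smooth of order $a$, it is attained by all coordinatewise minimizers, and for nonconvex penalties this order is sharp. For global minimizers it extends exactly to $p\le1+q(1-1/a)$. For $p\le1\le\sigma$, optimal sparsity comes without post processing.

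Several questions remain. Our results on coordinatewise minimizers use the misfit exponent $\sigma=a$, and other exponents would be of interest. We have not determined the best rate for such minimizers in spaces of smoothness order $\nu<a$. Finally, a bound on the full arithmetic cost would require assumptions on $A$ that allow a fast search for updates.

\end{document}
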